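# On the Efficiency of ψ-Learning

Claude

*Autonomous unpublished manuscript*

The loss of ψ-learning follows two rules: it charges all misclassified instances equally, and it stays as close as it can to the 0–1 loss. We ask what these rules cost in sample size. For linear classification in high dimension, with labels flipped with probability tending to 1/2, we derive the exact learning curve of ψ-learning. Under the tuning that its theory prescribes, its efficiency relative to the best learning rule lies between 1/2 and $4/(3\sqrt3)\approx .77$ and does not depend on ψ. No nonincreasing ψ exceeds efficiency 6/7 at any fixed margin width. Among all losses of bounded variation, only a normal tail function is efficient, and it breaks both rules.

KEY WORDS: Asymptotic efficiency; Label noise; Learning curve; Nonconvex loss; Spherical spin glass.

## 1. INTRODUCTION

Shen, Tseng, Zhang, and Wong (2003) introduced ψ-learning to bring the training criterion closer to the generalization error than the support vector machine (SVM) does. Their loss ψ differs from $1-\mathrm{Sign}$ only at small positive margins, and they advised keeping the difference small. In their leading example, the inputs are uniform on a disk, the boundary is a line, and some labels are flipped at random. They obtained the rate $n^{-1}$ there for every admissible ψ.

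Because all these losses share one rate, rates cannot tell us whether the advice is right. The question concerns efficiency: what fraction of the sample would the best learning rule need in order to match ψ-learning? An answer requires locating the global minimizer of a nonconvex, and possibly discontinuous, random function.

We give the answer for the high-dimensional version of that example under heavy label noise. Imitating the 0–1 loss wastes between 23% and 50% of the sample, according to an algebraic formula. Flatness at negative margins by itself forces a monotone loss to waste at least one seventh. The waste disappears for exactly one loss, up to affine changes of its values.

Section 2 describes the model and defines efficiency. Section 3 states the results, relates them to earlier work, and gives numerical values. Section 4 discusses their scope. All proofs are in the Appendix.

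## 2. ψ-LEARNING WITH NOISY LABELS

### 2.1 Framework

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. The label is $\mathrm{Sign}(w^*\cdot X)$, flipped independently with probability $(1-\kappa)/2$, where $w^*$ is an unknown unit vector. Two assumptions are in force throughout.

*Assumption A.* $X$ is spherically symmetric, $P(X=0)=0$, and $\|X\|/\sqrt d\to1$ in probability.

*Assumption B.* As $n\to\infty$, we have $d\to\infty$, $\kappa\to0$, and $n\kappa^2/d\to s\in(0,\infty)$.

Assumption A covers the standard normal law and the uniform law on the ball of radius $\sqrt d$. In Assumption B, $s$ is the effective sample size per dimension, and κ may tend to 0 arbitrarily slowly.

We use decision functions $f(x)=w\cdot x$ with $w\ne0$. If $m=w\cdot w^*/\|w\|$, the excess generalization error is
$$e(f,f^*)=\kappa\arccos(m)/\pi .$$
We write $\hat m$ for the value of $m$ at an estimate.

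Call ψ *admissible* if it is nonincreasing and, for some $0<\tau\le1$,
$$\psi=2\text{ on }(-\infty,0),\qquad \psi>0\text{ on }(0,\tau),\qquad \psi=0\text{ on }(\tau,\infty).\tag{1}$$
The losses $\psi_0$ and $\psi_1$ of Shen et al. (2003), which equal $1-x$ and $2(1-x)$ on $[0,1]$, are admissible. The ψ-learning estimate $\hat w$ minimizes
$$\frac{\|w\|^2}{2C}+\sum_{i=1}^n\psi(Y_i\,w\cdot X_i)\tag{2}$$
over $w\neq0$. Here and below, a minimizer means any point within $o_p(\sqrt{nd})$ of the infimum.

### 2.2 Efficiency

Let $T(m)=0$ for $m\le0$, let $T(1)=\infty$, and let
$$T(m)=\frac\pi2\,m^2\Big(\frac{1+m^2}{1-m^2}\Big)^{1/2},\qquad 0<m<1 .$$
Define $m_*$ by $T(m_*)=s$.

**Proposition 1.** If $w^*$ is uniform on the unit sphere, then every learning rule satisfies $\limsup E\hat m\le m_*$.

We deduce this from the work of Barbier et al. (2019), and Theorem 3 shows that the bound is attained. Thus $T(m)$ is the least effective sample size at which correlation $m$ can be reached. We define the *efficiency* of an estimate by
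$$\mathrm{Eff}=T(\hat m)/s .$$

## 3. LEARNING THEORY

### 3.1 Theory

The error bound of Shen et al. (2003, thm. 1) tends to 0 only if $nC\to\infty$. We begin with that case.

**Theorem 1.** Let ψ be admissible and $nC\to\infty$. Then $\hat m\to\{(2t^2-1)/t\}^{1/2}$ in probability, where $t$ is the unique solution in $(1/\sqrt2,1)$ of
$$s=\frac\pi2\,\frac{(2t^2-1)(1+2t)}{t\,(1-t)^{1/2}(1+t)^{3/2}}.\tag{3}$$
The same holds for minimizers of the training error.

**Corollary 1.** In Theorem 1,
$$\mathrm{Eff}\to\frac{(1+t)^2(2t-1)^{1/2}}{(1+2t)^{3/2}}$$
in probability. This limit increases from $1/2$ to $4/(3\sqrt3)$ as $s$ goes from 0 to ∞. As $s\to\infty$, the limit in probability of $n\kappa\,e(\hat f,f^*)/d$ tends to $3\sqrt6/8$. For an efficient rule it tends to $1/\sqrt2$.

When $nC$ stays bounded, the margin keeps a positive width and the shape of ψ matters. The next result limits what can be gained in this way.

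**Theorem 2.** For each admissible ψ there is a constant $c_\psi$ such that, if $nC\ge c_\psi$,
$$P(\mathrm{Eff}\le 6/7)\to1 .$$
Here $C$ may depend on the data and on $w^*$. The same conclusion holds if the penalty in (2) is replaced by the constraint $\|w\|=\rho$, for any fixed $\rho>0$.

We now drop (1). Let Φ be the standard normal distribution function, and put $\rho_*=m_*/(1-m_*^2)^{1/2}$.

**Theorem 3.** Let ℓ have bounded variation and not be almost everywhere constant. Let $\hat u$ minimize $\sum_i\ell(Y_i\,u\cdot X_i)$ over unit vectors $u$. If
$$\ell(x)=a+b\,\Phi(-\rho_*x)\quad\text{a.e., for some }a\in\mathbb R,\ b>0,$$
then $\mathrm{Eff}\to1$ in probability. For every other ℓ, there is an $\varepsilon>0$ such that $P(\mathrm{Eff}\le1-\varepsilon)\to1$.

*Remark 1.* The width $1/\rho_*$ of the efficient loss is the tangent of the optimal angular error. The loss therefore slopes across the whole region in which the position of the boundary is uncertain. Condition (1) forbids any slope in half of that region, and the proof of Theorem 2 measures the cost of this.

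The three theorems rest on one limit formula. Fix $V\ge2$. Let $\mathcal L$ be the class of losses whose supremum norm and total variation are at most $V$. By Helly's theorem, $\mathcal L$ is compact in $L^2(d\Phi)$. In the orthonormal Hermite basis $(h_k)$, write $-\ell=\sum_kc_kh_k$ and $\mathrm{Sign}=\sum_kb_kh_k$, and set
$$\xi(t)=\sum_{k\ge1}c_k^2t^k,\qquad S(m)=\sum_{k\ge1}b_kc_km^k,\qquad \zeta(t)=\sum_{k\ge1}b_k^2t^k=\frac2\pi\arcsin t .$$
Note that $T(m)=m^2/\{(1-m^2)\zeta'(m^2)\}$ for $0<m<1$. For $0\le z<1$, let
$$\mathcal P(z,\phi)=\frac12\Big\{\xi'(z)\phi(z)+\int_z^1\Big(\xi''\phi+\frac1\phi\Big)dt\Big\},\qquad \Gamma(z)=\inf_\phi\mathcal P(z,\phi).$$
The infimum is over continuous, nonnegative, nonincreasing, concave functions on $[z,1]$. Put $\Gamma(1)=0$ and
$$F_\ell(m)=\sqrt s\,S(m)+\Gamma(m^2).$$

**Proposition 2.** The function $F_\ell(m)$ is continuous on $\mathcal L\times[-1,1]$. If ℓ is not a.e. constant and $z<1$, the infimum defining $\Gamma(z)$ is attained. If $\ell_n\in\mathcal L$ is random and $\hat u$ minimizes $\sum_i\ell_n(Y_i\,u\cdot X_i)$ over unit vectors, then
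$$F_{\ell_n}(\hat m)\ge\max_mF_{\ell_n}(m)-o_p(1).$$

We close this section by comparing these results with the literature. Risk bounds such as those of Massart and Nédélec (2006) determine the order $d/(n\kappa)$ up to logarithms and constants, so they do not address efficiency. Replica calculations give nonrigorous learning curves (see Engel and Van den Broeck 2001). The closest rigorous work on nonconvex losses is that of Vilucchio et al. (2025). It allows fixed noise but requires a weakly convex loss and a replica symmetry condition. The first requirement excludes $\psi_0$, $\psi_1$, and the 0–1 loss. Our results need neither, and Theorem 1 is a case of full replica symmetry breaking. OpenAI (2026) found the free energy of the spherical perceptron for bounded continuous potentials, in a model with no true direction to estimate. To our knowledge, no exact high-dimensional learning curve had been proved for training error minimization under label noise.

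The idea that an optimal loss in high dimension is a smoothed one goes back to Kinouchi and Caticha (1996) and Bean et al. (2013); see also Aubin et al. (2020). Theorem 3 adds that, in our regime, the global minimizer attains the bound and no other loss of bounded variation does. In the proofs, the Gaussian replacement follows the Lindeberg method of Chatterjee (2006) and the high-density reduction of Dembo, Montanari, and Sen (2017). Slicing the sphere by correlation was used for spiked tensors by Jagannath, Lopatto, and Miolane (2020). The formula for Γ is due to Chen and Sen (2017) and Jagannath and Tobasco (2017).

### 3.2 Illustrative Example

Take normal inputs, and consider also the mean rule $\hat w=\sum_iY_iX_i$, which gives the SVM direction when $C$ is sufficiently small. Its component along $w^*$ is $n\kappa\sqrt{2/\pi}+O_p(\sqrt n)$, and the remaining components are $N(0,nI_{d-1})$. It therefore needs $s=(\pi/2)m^2/(1-m^2)$ to reach correlation $m$. Table 1 evaluates the formulas.

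*Table 1. Value of $s$ Needed for a Given Disagreement With the Bayes Classifier*

| Disagreement $\arccos(m)/\pi$ | .20 | .10 | .05 | .01 |
|---|---|---|---|---|
| Efficient loss (Theorem 3) | 2.25 | 6.35 | 13.8 | 70.6 |
| Lower bound for admissible ψ (Theorem 2) | 2.62 | 7.40 | 16.1 | 82.4 |
| ψ-learning with $nC\to\infty$ (Theorem 1) | 3.31 | 8.51 | 18.0 | 91.8 |
| Mean rule | 2.98 | 14.9 | 62.6 | 1590 |

At high accuracy ψ-learning is far better than the mean rule, yet it needs about 30% more data than the efficient loss. At low accuracy the mean rule beats it.

## 4. DISCUSSION

In the model studied here, closeness to the 0–1 loss does not make a loss efficient. A loss must also distinguish narrow misclassifications from gross ones.

The results concern global minimizers without an intercept, and they say nothing about computation. They require $\kappa\to0$, so the constants at a fixed noise level remain open. The bound 6/7 is not claimed to be sharp. The supremum of the efficiency over $s$ and over the procedures of Theorem 2 lies between $4/(3\sqrt3)$ and 6/7.

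## APPENDIX: PROOFS

Throughout, $G$ is standard normal and $A$ is a constant that does not depend on $n$. Outer probabilities are used where needed.

**Proof of Proposition 1.** Fix $\kappa'\in(0,1)$ and let $r=\kappa/\kappa'$. Write $Y_i=B_i\eta_i$, where $B_i$ is a label with flip probability $(1-\kappa')/2$ and the $\eta_i$ are independent signs with mean $r$.

Replace $Y_i$ by an observation that reveals $B_i$ with probability $r^2$ and otherwise reveals nothing. This does not decrease $E\|E(w^*\mid\text{data})\|^2$, by a standard comparison of channels (see Polyanskiy and Wu 2017). To check it, condition on the inputs and the other observations, and let $b$ be the conditional mean of $B_i$. For a coordinate $W$ of $w^*$, the conditional variance of the posterior mean changes from $r^2\mathrm{cov}(W,B_i)^2/(1-r^2b^2)$ to $r^2\mathrm{cov}(W,B_i)^2/(1-b^2)$.

Make all $n$ replacements, and fix $\alpha>s/\kappa'^2$. With probability tending to 1, at most $\alpha d$ labeled pairs remain. Unlabeled inputs and the lengths of inputs carry no information about $w^*$, so we may take $\lfloor\alpha d\rfloor$ labeled normal inputs.

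We apply the free entropy and overlap theorems of Barbier et al. (2019) with a normal prior. For all but countably many α, the absolute cosine between $w^*$ and a posterior draw converges in probability to the unique maximizer $q\in[0,1)$ of
$$\frac{q+\log(1-q)}2-\alpha\,E\,\mathsf h\Big(\frac{1+\kappa'(2\Phi(U)-1)}2\Big),\qquad U=G\sqrt{\frac q{1-q}},$$
where $\mathsf h$ is the binary entropy. Stationarity gives
$$\frac q{1-q}=\frac{\alpha}{1-q}E\frac{4\kappa'^2\Phi'(U)^2}{1-\kappa'^2(2\Phi(U)-1)^2}\le\frac{\alpha\kappa'^2}{1-\kappa'^2}\,\zeta'(q).$$
Hence $T(\sqrt q)\le\alpha\kappa'^2/(1-\kappa'^2)$. Also,
$$(E\hat m)^2\le E\|E(w^*\mid\text{data})\|^2\le q+o(1).$$
Let $\alpha\downarrow s/\kappa'^2$ and then $\kappa'\downarrow0$. ∎

**Proof of Proposition 2.** Put $Z_i=Y_iX_i$ and $g=-\ell$. For unit $u$, define
$$M_n(\ell,u)=\frac1{\sqrt{nd}}\sum_{i=1}^n\{g(u\cdot Z_i)-Eg(u\cdot X)\},\qquad \Lambda_n(\ell,m)=\sup_{u\cdot w^*=m}M_n(\ell,u).$$
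The term $Eg(u\cdot X)$ does not depend on $u$. The last assertion will therefore follow once we show that $\Lambda_n\to F$ uniformly in probability.

*Step 1: Moments.* Couple $X$ with a standard normal vector having the same direction. By Assumption A, the probability that a half-space contains exactly one of the two vectors tends to 0, uniformly over half-spaces. Each $g$ is a constant plus a signed mixture, of mass at most $V$, of indicators of half-lines $(a,\infty)$ and $[a,\infty)$. Moreover, $Z=YX$ has density $1+\kappa\,\mathrm{Sign}(w^*\cdot x)$ with respect to the law of $X$. It follows that, uniformly in $\ell,u,u'$,
$$EM_n(\ell,u)=\sqrt s\,S(u\cdot w^*)+o(1),\qquad \mathrm{cov}\{g(u\cdot Z),g(u'\cdot Z)\}=\xi(u\cdot u')+o(1).\tag{A.1}$$
By the Cauchy–Schwarz inequality, $S(m)$ is jointly continuous in $(\ell,m)$.

*Step 2: Equicontinuity.* For an open or closed half-space $H$, let
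$$D_n(H)=(nd)^{-1/2}\sum_i\{I(Z_i\in H)-P(Z\in H)\}.$$
Half-spaces have VC dimension $d+1$. The maximal inequality for VC classes (Giné and Guillou 2001, prop. 2.1) gives, for $0<\sigma\le1$,
$$E\sup_{P(Z\in H\triangle H')\le\sigma^2}|D_n(H)-D_n(H')|\le A\Big\{\sigma\sqrt{\log(e/\sigma)}+\sqrt{d/n}\,\log(e/\sigma)\Big\}.$$
Write $D_n(u,a)$ for the value at $\{u\cdot x>a\}$ or at its closure. Since $d/n\to0$, the coupling in Step 1 shows that $D_n$ is uniformly bounded in probability and asymptotically equicontinuous in $(u,\Phi(a))$.

By the mixture representation, $M_n-EM_n=\int D_n(u,a)\,dg(a)$. This gives equicontinuity in $u$. To obtain it in ℓ, replace $D_n(u,\cdot)$ by its interpolant $\tilde D$, piecewise linear in $\Phi(a)$ on a grid of mesh δ. The resulting error is uniformly small in probability when δ is small. Because $\tilde D$ vanishes at $\pm\infty$, integration by parts gives
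$$\Big|\int\tilde D\,d(g_1-g_2)\Big|\le O_p(1/\delta)\int|g_1-g_2|\,d\Phi .$$
Thus $M_n$ is asymptotically equicontinuous in $(\ell,u)$. Slices with nearby values of $m$ are close in Hausdorff distance, so $\Lambda_n$ is asymptotically equicontinuous in $(\ell,m)$.

*Step 3: Smooth losses.* For $0<r<1$, put $\ell_r(x)=E\ell(rx+\sqrt{1-r^2}\,G)$. This loss belongs to $\mathcal L$, and its function ξ is $\xi(r^2t)$, which has radius of convergence greater than 1. In this step we fix such a smoothed loss, keep the notation $\ell,\xi$ for it, and fix $|m|<1$.

Let $\mathcal N$ be a δ-net of the slice $\{u\cdot w^*=m\}$ with $\log|\mathcal N|\le d\log(3/\delta)$. Let $W$ be the centered Gaussian field with covariance $\xi(u\cdot u')/d$. For a constant $B$ and $\beta=Bd$, the function
$$J(x)=\beta^{-1}\log\sum_{u\in\mathcal N}e^{\beta x_u}$$
is within $\log(3/\delta)/B$ of $\max_ux_u$. Let $\langle\cdot\rangle$ denote averaging with weights proportional to $e^{\beta x_u}$. Taylor's formula and Jensen's inequality give
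$$\Big|J(x+v)-J(x)-\langle v\rangle-\frac\beta2\big(\langle v^2\rangle-\langle v\rangle^2\big)\Big|\le2\beta^2\big\langle|v|^3e^{\beta|v|}\big\rangle\big\langle e^{\beta|v|}\big\rangle .$$

Replace the $n$ summands of $M_n-EM_n$, one at a time, by independent copies of $W/\sqrt n$. In each replacement $v$ is independent of $x$. The coordinates of $\sqrt{nd}\,v$ are bounded, or normal with bounded variance, and $\beta/\sqrt{nd}\to0$. The expected remainder is therefore at most $A\beta^2(nd)^{-3/2}$. By (A.1), the total change in $EJ$ is at most $B\,o(1)+AB^2\sqrt{d/n}$, which tends to 0.

Now let $B\to\infty$ and then $\delta\to0$. Step 2 controls the discretization error of $M_n$. Dudley's inequality controls that of $W$, because $E\{W(u)-W(u')\}^2\le\xi'(1)\|u-u'\|^2/d$. By bounded differences, $\mathrm{var}\,\Lambda_n=O(1/d)$. Hence
$$\Lambda_n(\ell,m)=\sqrt s\,S(m)+E\max_{u\cdot w^*=m}W(u)+o_p(1).$$

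We use the following ground state formula (Chen and Sen 2017, thm. 1; Jagannath and Tobasco 2017, thm. 1.3 and eq. 1.2.3). Let a centered Gaussian field on the unit sphere of $\mathbb R^N$ have covariance $\tilde\xi(v\cdot v')/N$, where $\tilde\xi$ has nonnegative coefficients and radius of convergence greater than 1. Then its expected maximum tends to
$$\inf_\phi\frac12\Big\{\tilde\xi'(0)\phi(0)+\int_0^1(\tilde\xi''\phi+1/\phi)\Big\},$$
with φ as in Section 3.1. Those articles write the linear term as a deterministic field of squared strength $\tilde\xi'(0)$. This is equivalent by rotation invariance and the law of large numbers.

On our slice, $N=d-1$ and $\tilde\xi(x)=\xi(z+(1-z)x)$ with $z=m^2$. Substituting $t=z+(1-z)x$ and multiplying φ by $1-z$ turns the infimum into $\Gamma(z)$. Thus $\Lambda_n(\ell,m)\to F_\ell(m)$ in probability.

*Step 4: General losses.* The pairs treated in Step 3 are dense in $\mathcal L\times[-1,1]$. By Step 2, $\Lambda_n$ converges uniformly in probability to a continuous function, which we must identify with $F$. At $m=\pm1$ this follows from (A.1) and Chebyshev's inequality. For a.e. constant ℓ both functions vanish.

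Otherwise, concavity and monotonicity give $\phi(z)(1-t)/(1-z)\le\phi(t)\le\phi(z)$, so
$$2\mathcal P(z,\phi)\ge\phi(z)\frac{\xi(1)-\xi(z)}{1-z}+\frac{1-z}{\phi(z)}.\tag{A.2}$$
Let $\Gamma_r$ be the function Γ for $\ell_r$. As $r\uparrow1$, $\Gamma_r(z)$ increases to a limit that is at most $\Gamma(z)$. This limit is finite, because the uniform limit of $\Lambda_n$ is bounded.

Choose $\phi_r$ attaining $\Gamma_r(z)$ within $1-r$. These functions are uniformly bounded as $r\uparrow1$, by (A.2). A subsequence converges on $[z,1)$ to a function φ in the permitted class. Fatou's lemma gives $\mathcal P(z,\phi)\le\lim_r\Gamma_r(z)\le\Gamma(z)$. Equality must hold, which identifies the limit and shows that the infimum is attained. ∎

The first lemma evaluates Γ. It adapts propositions 1 and 2 of Chen and Sen (2017).

**Lemma A.1.** Let $\xi\not\equiv0$ and $0\le z<t\le1$. Suppose that either

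(a) $t=1$ and $(1-z)\xi''(1)\le\xi'(1)<\infty$, or

(b) $t<1$, $(t-z)\xi''(t)=\xi'(t)$, and $(\xi'')^{-1/2}$ is concave on $[t,1)$.

Then $\Gamma(z)=\{(t-z)\xi'(t)\}^{1/2}+\int_t^1\sqrt{\xi''}$.

*Proof.* Let $L^2=(t-z)/\xi'(t)$. On $[z,t]$ we have $\xi''\le L^{-2}$, so $\xi'(x)\ge(x-z)/L^2$, with equality at $x=t$. For any permitted φ, integration by parts gives
$$\xi'(z)\phi(z)+\int_z^t\xi''\phi=\xi'(t)\phi(t)+\int_z^t\xi'\,d(-\phi)\ge L^{-2}\int_z^t\phi .$$
The arithmetic–geometric mean inequality, applied on $[z,t]$ and on $[t,1]$, now gives the lower bound. It is attained by the function equal to $L$ on $[z,t]$ and to $(\xi'')^{-1/2}$ beyond $t$. ∎

The second lemma constrains the maximizers of $F_\ell$ without evaluating Γ. This is what lets us treat all losses together.

**Lemma A.2.** Let $\ell\in\mathcal L$ be not a.e. constant, and let $m>0$ maximize $F_\ell$. Then $m<1$, $S'(m)>0$, and there is a $t\in(m^2,1]$ such that
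$$m^2\xi'(t)\le s\,(t-m^2)\,S'(m)^2.\tag{A.3}$$

*Proof.* For $0<x<1$, (A.2) gives $\Gamma(x^2)\ge\{\xi(1)-\xi(x^2)\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$S(1)-S(x)\le\{\xi(1)-\xi(x^2)\}^{1/2}\{1-\zeta(x)\}^{1/2}.$$
Hence $F_\ell(x)>F_\ell(1)$ for $x$ near 1, and so $m<1$.

Let $0<m_1<m$, $z_1=m_1^2$, and $z=m^2$. Let φ attain $\Gamma(z_1)$, put $L=\phi(z_1)>0$, and let $t_1$ be the last point at which $\phi=L$. The function $\phi_\varepsilon=\min(\phi,L-\varepsilon)$ is permitted. As $\varepsilon\downarrow0$, $(\phi-\phi_\varepsilon)/\varepsilon$ tends boundedly to the indicator of $[z_1,t_1]$. If $t_1<1$, its support stays away from 1. If $t_1=1$, then $\xi'(1)<\infty$ because $\Gamma(z_1)<\infty$. In both cases dominated convergence gives
$$0\le\lim_{\varepsilon\downarrow0}\frac{2\{\mathcal P(z_1,\phi_\varepsilon)-\mathcal P(z_1,\phi)\}}\varepsilon=\frac{t_1-z_1}{L^2}-\xi'(t_1).\tag{A.4}$$

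Because φ is nonincreasing, $\xi'(z)\phi(z)\le\xi'(z_1)\phi(z_1)+\int_{z_1}^z\xi''\phi$. Restricting φ to $[z,1]$ therefore shows that $\Gamma(z)\le\Gamma(z_1)-(z-z_1)/(2L)$. Since $F_\ell(m)\ge F_\ell(m_1)$,
$$\sqrt s\,\frac{S(m)-S(m_1)}{m-m_1}\ge\frac{m+m_1}{2L}\ge\frac{m_1}L .$$
Together with (A.4), this yields
$$z_1\xi'(t_1)\le s\,(t_1-z_1)\Big\{\frac{S(m)-S(m_1)}{m-m_1}\Big\}^2.$$
Let $m_1\uparrow m$ along a sequence on which $t_1$ converges to some $t\in[z,1]$. We obtain (A.3) and $S'(m)\ge0$. The left side of (A.3) is positive, so $t>z$ and $S'(m)>0$. ∎

**Proof of Theorem 1.** Let $R(\rho)=E\psi(\rho G)$ for $\rho>0$. This function is nonincreasing, exceeds 1, and tends to 1 as $\rho\to\infty$. Steps 1 and 2 above show that $n^{-1}\sum_i\psi(w\cdot Z_i)=R(\|w\|)+o_p(1)$, uniformly in $w\ne0$. Hence, for each fixed ρ,
$$R(\|\hat w\|)\le R(\rho)+\rho^2/(2nC)+o_p(1).\tag{A.5}$$
It follows that $\|\hat w\|\to\infty$ in probability. The direction of $\hat w$ is a minimizer for the loss $\ell_n(x)=\psi(\|\hat w\|x)$, and $\ell_n\to1-\mathrm{Sign}$ in $L^2(d\Phi)$. By Proposition 2, it remains to maximize $F_\ell$ for $\ell=1-\mathrm{Sign}$. For this loss, $\xi=S=\zeta$.

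We have $\zeta''(t)/\zeta'(t)=t/(1-t^2)$. The equation in Lemma A.1(b) thus reads $z=(2t^2-1)/t$, an increasing bijection from $[1/\sqrt2,1)$ onto $[0,1)$. The function $(\zeta'')^{-1/2}$ is a multiple of $\omega(t)=t^{-1/2}(1-t^2)^{3/4}$, and
$$\frac{\omega''(t)}{\omega(t)}=\frac34\Big\{\frac1{t^2}-\frac{t^2}{(1-t^2)^2}\Big\}\le0\qquad\text{for }t\ge1/\sqrt2 .$$
So Lemma A.1(b) applies for every $z<1$. Its formula is stationary in $t$, which gives $\Gamma'(z)=-\frac12\sqrt{\zeta''(t)}$ and
$$F_\ell'(m)=\sqrt s\,\zeta'(m)-m\sqrt{\zeta''(t)},\qquad z=m^2 .$$

This derivative is positive for $m\le0$. For $m>0$ it has the sign of
$$s-\frac\pi2\,z(1-z)\,t\,(1-t^2)^{-3/2}.$$
Since $1-z=(1-t)(1+2t)/t$, the subtracted term is the right side of (3). Its logarithmic derivative in $t$ exceeds
$$\frac{4t}{2t^2-1}-\frac1t-\frac3{2(1+t)}>0,$$
and it runs from 0 to ∞. Thus $F_\ell$ has the unique maximizer stated. ∎

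**Proof of Corollary 1.** Substitute $1-m^2=(1-t)(1+2t)/t$ and $1+m^2=(2t-1)(1+t)/t$ in $T(m)$, and divide by (3). The result has logarithmic derivative $2/(1+t)+1/(2t-1)-3/(1+2t)>0$. The last claims follow from $n\kappa e/d=(n\kappa^2/d)\arccos(\hat m)/\pi$ and from $T(m)\arccos(m)/\pi\to1/\sqrt2$ as $m\to1$. ∎

**Proof of Theorem 2.** Choose ρ and then $c_\psi$ so that $R(\rho)+\rho^2/(2c_\psi)<R(1)$. By (A.5), $\|\hat w\|\ge1$ with probability tending to 1. The losses $\psi(\rho\,\cdot)$ with $\rho\ge1$, together with $1-\mathrm{Sign}$, form a compact set. By Proposition 2, both parts of the theorem follow from this claim:

*If $\ell\in\mathcal L$ is nonincreasing, nonconstant, and constant on $(-\infty,0)$, then every maximizer $m$ of $F_\ell$ satisfies $T(m)/s\le.854$.*

We may assume that $m>0$. Put $z=m^2$ and $\mu(da)=-\Phi'(a)\,d\ell(a)$, a positive measure on $[0,\infty)$. For $0<t<1$, Mehler's kernel is
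$$K_t(a,b)=\sum_{k\ge0}t^kh_k(a)h_k(b)=\frac1{\sqrt{1-t^2}}\exp\Big\{\frac{2tab-t^2(a^2+b^2)}{2(1-t^2)}\Big\}.$$
Write $(\mu,\nu)=\iint K_t\,d\mu\,d\nu$, and let $\|\cdot\|$ be the associated norm. Integration by parts gives $\sqrt k\,c_k=\int h_{k-1}\,d\mu$ and $\sqrt k\,b_k=\sqrt{2/\pi}\,h_{k-1}(0)$. Therefore
$$\xi'(t)=\|\mu\|^2,\qquad S'(m)=\sqrt{2/\pi}\int K_m(a,0)\,\mu(da).$$
By Lemma A.2, $T(m)/s$ is at most the supremum over $z<t<1$ of $NQ$, where
$$N=(t-z)\Big(\frac{1+z}{1-z}\Big)^{1/2},\qquad Q=\frac{\{\int K_m(a,0)\,\mu(da)\}^2}{\|\mu\|^2}.$$
The endpoint $t=1$ of that lemma is covered by letting $t\uparrow1$.

Define $\theta\in(0,\pi/2)$ and $\chi>0$ by
$$\cos^2\theta=\frac{(1+t)(t-z)}{2t(1-z)},\qquad \sin^2\theta=\frac{(1-t)(t+z)}{2t(1-z)},\qquad \chi^2=\frac{2t^2}{1+t}\cdot\frac{t(1+z)}{t+z}\le1 .$$
Let $Q_0=K_m(0,0)^2/K_t(0,0)=\sqrt{1-t^2}/(1-z)$. Squaring both sides verifies that
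$$NQ_0=2\chi\cos^2\theta\sin\theta,\qquad NK_{z/t}(0,0)=\chi\cos\theta.\tag{A.6}$$

*Case $t\le m$.* Here $K_m(a,0)/K_m(0,0)\le K_t(a,0)/K_t(0,0)$. Apply the Cauchy–Schwarz inequality to $(\mu,\delta_0)$, where $\delta_0$ is the point mass at 0. This gives $Q\le Q_0$, and so $NQ\le4/(3\sqrt3)$.

*Case $t>m$.* Let $\nu=N(0,1-z/t^2)$, which has density $K_{m/t}(\cdot,0)$ with respect to $d\Phi$. By the semigroup property,
$$\int K_m(a,0)\,\mu(da)=(\mu,\nu),\qquad \|\nu\|^2=K_{z/t}(0,0).$$
Let $\nu_\pm$ be the restrictions of ν to the two half-lines. For $a\ge0\ge b$ we have $K_t(a,b)K_t(0,0)\le K_t(a,0)K_t(0,b)$. Because μ is positive and supported on $[0,\infty)$, it follows that
$$(\mu,\nu_-)\le p\,(\mu,\delta_0),\qquad p=(\nu_-,\delta_0)/K_t(0,0).$$
By symmetry, $(\nu_\pm,\delta_0)=K_m(0,0)/2$. The Cauchy–Schwarz inequality now gives
$$Q\le\|\nu_++p\,\delta_0\|^2=\|\nu_+\|^2+\tfrac34Q_0 .$$

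The measure $K_t(a,b)\nu(da)\nu(db)/\|\nu\|^2$ is centered bivariate normal, with correlation $(t^2-z)/\{t(1-z)\}=\cos2\theta$. It gives the positive quadrant probability $1/2-\theta/\pi$. By (A.6), with $x=\sin\theta$,
$$NQ\le\pi^{-1}\sqrt{1-x^2}\,\arccos x+\tfrac32(x-x^3).$$
The first term has derivative $-(1+y\cot y)/\pi$, where $y=\arccos x$, so it is concave in $x$. Its tangent at $x=1/2$ is $\sqrt3/6-\{1/\pi+1/(3\sqrt3)\}(x-1/2)$. Hence
$$NQ\le.5441+.9893x-1.5x^3\le.5441+\tfrac23(.9893)\sqrt{.9893/4.5}<.854<6/7 .\qquad∎$$

**Proof of Theorem 3.** Let $m>0$ maximize $F_\ell$, and take $t$ from Lemma A.2. The Cauchy–Schwarz inequality gives
$$S'(m)^2=\Big(\sum_kk\,b_kc_km^{k-1}\Big)^2\le\xi'(t)\,\zeta'(m^2/t).\tag{A.7}$$
With $y=m^2/t<1$, inequality (A.3) then yields $y/(1-y)\le s\,\zeta'(y)$, that is, $T(\sqrt y)\le s$. Thus $m^2\le y\le m_*^2$.

If $m=m_*$, then $t=1$ and (A.7) is an equality. So $c_k$ is a fixed multiple of $m_*^kb_k$ for all $k\ge1$, and the multiple is positive because $S'(m)>0$. The numbers $m_*^kb_k$ are the Hermite coefficients of
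$$E\,\mathrm{Sign}\big(m_*x+\sqrt{1-m_*^2}\,G\big)=1-2\Phi(-\rho_*x).$$
Hence ℓ has the stated form. For any other ℓ, the maximizers of $F_\ell$ form a compact subset of $[-1,m_*)$, and Proposition 2 gives the second assertion.

For the first assertion, we may take $\ell(x)=2\Phi(-\rho_*x)$. With $q=m_*^2$, we have $S(m)=\zeta(m_*m)$ and $\xi(t)=\zeta(qt)$. The best constant φ gives
$$F_\ell(m)\le\bar F(m)=\sqrt s\,\zeta(m_*m)+\{(1-m^2)\,q\,\zeta'(q)\}^{1/2}.$$
Equality holds at $m=m_*$ by Lemma A.1(a), because $(1-q)\xi''(1)/\xi'(1)=q^2/(1+q)<1$. The derivative of $\bar F$ has the sign of
$$\frac{2\sqrt s}\pi\Big(\frac{1-m^2}{1-qm^2}\Big)^{1/2}-m\sqrt{\zeta'(q)} .$$
This expression is positive on $(-1,0]$ and strictly decreasing on $[0,1)$. It vanishes at $m_*$ because $T(m_*)=s$. So $m_*$ is the unique maximizer of $\bar F$, and hence of $F_\ell$. Proposition 2 gives $\hat m\to m_*$ in probability. ∎
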